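\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks

\begin{document}

\title{\textbf{Sequential decoupling for Gaussian Box--Jenkins models with drifting disturbances: sharp closed-loop thresholds and a uniformly efficient variant}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how fast the noise poles of a Box--Jenkins model may approach $1$ before Mu's sequentially decoupling (SD) estimator fails in closed loop. The data are Gaussian and are generated from rest by a stable linear loop whose reference excites all frequencies. Let $n$ be the sample size and $\Lambda$ the variance gain of the autoregressive part of the noise. The ARX order $m$ is at least a large enough multiple of $\log n$ and is $o(n^{1/3})$.
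(i) If the noise poles approach the unit circle only at $1$ and the controller has nonzero static gain, the SD estimator is consistent if and only if $m\Lambda=o(n)$. In particular, it is inconsistent under a random-walk disturbance.
(ii) If only one pole approaches $1$ and the plant also has nonzero static gain, its one-step Gauss--Newton (GN) refinement is asymptotically efficient when $m\Lambda=o(n^{2/3})$. A first-order example shows that both thresholds are exact for the refined estimator.
(iii) Another sequence of three least squares problems and one GN step is asymptotically efficient uniformly for noise poles in the closed unit disc, away from pole--zero cancellations, in open and closed loop.
Efficiency means equivalence to maximum likelihood in the information metric.
\end{abstract}

\section{Introduction}

The Box--Jenkins (BJ) model describes a plant $B/F$ and its disturbance $C/D$ by separate rational functions. In process control the disturbance often drifts, so that $D$ has roots at or near $1$, and the drift is a main reason to collect the data under feedback \cite{BoxMac}. The prediction error method (PEM) gives the Gaussian maximum likelihood (ML) estimate, but it requires non-convex optimization \cite{Ljung}.

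Model reduction methods replace this optimization by a high-order autoregression with exogenous input (ARX), followed by a few least squares (LS) problems. Examples are the Steiglitz--McBride methods of \cite{Zhu,Everitt} for open-loop data, and weighted null-space fitting (WNSF) \cite{WNSF}, which also covers closed-loop data. Recently, Mu \cite{Mu} introduced the sequentially decoupling (SD) estimator, which filters the data through the ARX estimate and fits two output-error models. With $n$ samples and ARX order $m$, Mu proved the rate $O_p(m/\sqrt n+\rho^m)$ and showed that one Gauss--Newton (GN) step gives an asymptotically efficient estimator, called SDGN. Here $\rho$ is the largest modulus of the roots of $C$ and $F$.

These guarantees assume a fixed stable $D$. So do the ARX results of \cite{LW} and their recent refinement \cite{LWM}. For systems that need not be stable, consistency rates of ARX and Hannan--Rissanen estimators under feedback are given in \cite{GHH,HG}, but those results do not give efficiency. For time series without input and with fixed unit roots, the limit laws of LS and ML estimators are derived in \cite{CW,LL}.

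The roots of $D$ appear neither in Mu's rate nor in Mu's conditions on $m$, and the main open-loop experiment of \cite{Mu} has noise poles at $0.97$ and $0.98$. One may therefore hope that the guarantees extend to the unit circle. We show that in closed loop they extend only to a threshold. Let $\Lambda$ be the variance at time $n$ of unit white noise filtered by $1/D$. Under the assumptions of Section~\ref{sec2}, we prove the following.
\begin{enumerate}[(i)]
\item The SD estimator is consistent in open loop for all noise poles in the closed unit disc. Under drift and feedback with nonzero static gain, it is consistent if and only if $m\Lambda=o(n)$, for all model orders and any multiplicity of the drift (Theorem~\ref{thm1}).
\item If in addition the drift is simple and the plant has nonzero static gain, SDGN is efficient when $m\Lambda=o(n^{2/3})$. The exponent $2/3$ cannot be improved, and SDGN can be inconsistent once $m\Lambda$ is of order $n$ (Theorems~\ref{thm2} and~\ref{thm4}).
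\item A variant with the same number of LS and GN steps has no such threshold (Theorem~\ref{thm3}). It uses no knowledge of the controller, or of the presence, location and multiplicity of unit roots. We know of no earlier efficiency guarantee of this kind for BJ models.
\end{enumerate}

The failure has a simple cause. An ARX frequency response estimate has variance of order $m/n$ \cite{LW}. Feedback carries the drift into the input, and the SD estimator applies the ARX estimate to that input. This creates a spurious signal of power $m\Lambda/n$, which pulls the estimated static gain toward the negative inverse of the controller gain. That limit is classical in spectral analysis of closed-loop data without external excitation \cite{BoxMac,SS}. Here it occurs with full excitation, a correct model structure and a consistent ARX estimate.

Section~\ref{sec2} states the problem, and Section~\ref{sec3} gives auxiliary results that remain valid on the unit circle. Section~\ref{sec4} presents the thresholds and the variant. Section~\ref{sec5} works out an example, and Section~\ref{sec6} concludes. The proofs are in two appendices.

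\textbf{Notation}
We write $z=q^{-1}$ for the backward shift. Signals vanish for $t\le0$ and are vectors in $\mathbb R^n$, with the unnormalized Euclidean norm $\|\cdot\|$ and inner product $\ip{\cdot}{\cdot}$. For a filter $A=\sum_jA_jz^j$, the norms $\|A\|_1$ and $\|A\|_2$ and inner products refer to its coefficients, so that $\|Af\|\le\|A\|_1\|f\|$. We put $\cP_k=\operatorname{span}(z,\dots,z^k)$. A polynomial is stable if it has no zero in $|z|\le1$. For a vector $f$, $f=O_p(a)$ means that $\|f\|/a$ is bounded in probability, and $o_p$ is used likewise. We write $X\asymp_pa$ if $X/a$ and $a/X$ are both $O_p(1)$. The constants $c,K>0$ do not depend on $n$, and inequalities between random quantities that involve them hold with probability tending to one.

\section{Problem formulation}\label{sec2}

We study the BJ model under linear feedback,
\begin{equation}\label{model}
y=\frac{B^o}{F^o}u+\frac{C^o}{D^o}e,\qquad Mu=-Ny+Rw .
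\end{equation}
The parameter $\theta$ collects the coefficients of $B\in\cP_{p_b}$, $C\in1+\cP_{p_c}$, $D\in1+\cP_{p_d}$ and $F\in1+\cP_{p_f}$, and $\theta^o$ is its true value. We write $\theta=(\beta,D)$ with $\beta=(B,C,F)$, and $G=B/F$. An increment $h$ of $\theta$ has polynomial components $h_B,h_C,h_D,h_F$, and $h_\beta=(h_B,h_C,h_F)$. The controller is $N/M$, and open loop corresponds to $N=0$. The estimators use only $\{u(t),y(t):1\le t\le n\}$.

\subsection{Assumptions}

\begin{assum}[True model]\label{a1}
The orders are known. The polynomials $B^o\ne0$, $C^o$ and $F^o$ are fixed, and $C^o,F^o$ are stable. The polynomial $D^o=\prod_{i=1}^{p_d}(1-\lambda_iz)$ has $|\lambda_i|\le1$, may depend on $n$, and converges to a limit $D_\infty$. As polynomials in $q$, the pairs $(q^{p_b}B^o,q^{p_f}F^o)$ and $(q^{p_c}C^o,q^{p_d}D_\infty)$ are coprime.
\end{assum}

\begin{assum}[Noise and input]\label{a2}
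The sequences $e$ and $w$ are independent standard Gaussian white noises. The polynomials $M,N$ are fixed, $M(0)=1$, and $\chi=F^oM+B^oN$ is stable. The filter $R$ is fixed and rational, with no pole or zero in $|z|\le1$.
\end{assum}

Let $\rho$ be the largest modulus of the roots of $q^{p_c+p_f}C^oF^o$, with $\rho=0$ if there are none.

\begin{assum}[ARX order]\label{a3}
The order satisfies $m^3/n\to0$, and $\sqrt n\rho_1^m\to0$ for some $\rho_1\in(\rho,1)$.
\end{assum}

The thresholds concern the following situation.

\begin{assum}[Drift under feedback]\label{a4}
We have $D_\infty(1)=0$ and $N(1)\ne0$, and $D_\infty$ has no other zero on the unit circle.
\end{assum}

We call the drift \emph{simple} if the zero of $D_\infty$ at $1$ is simple. Write $1/D^o=\sum_j\psi_jz^j$ and define
\begin{equation}
x=\frac1{D^o}e,\qquad \Lambda=\sum_{j<n}\psi_j^2,\qquad \nu=m\Lambda .
\end{equation}
For example, if $D^o=(1-\lambda z)^d$ with $0\le\lambda\le1$, then $\Lambda$ is of order $\min\{n,(1-\lambda)^{-1}\}^{2d-1}$.

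\begin{rem}
Unit noise variance is only a normalization. Controllers with integral action, $M(1)=0$, are allowed. The reference is Gaussian, as in the simulations of \cite{Mu}, whereas the theory there takes it bounded. Assumption~\ref{a3} admits $m\sim\alpha\log n$ for every $\alpha>-1/(2\log\rho)$. A fixed stable $D^o$ has bounded $\Lambda$, so our negative results do not contradict \cite{Mu}.
\end{rem}

We use coprimeness in the following form:
\begin{equation}\label{coprime}
(h_F,h_B)\mapsto h_FB^o-h_BF^o\ \text{ and }\ (h_C,h_D)\mapsto h_CD_\infty-h_DC^o\ \text{ are injective.}
\end{equation}
With $\bar R=R/\chi$ and $\bar x=(F^oC^o/\chi)x$, the solution of \eqref{model} is
\begin{equation}\label{loop}
y=B^o\bar Rw+M\bar x,\qquad u=F^o\bar Rw-N\bar x .
\end{equation}

\subsection{Prediction error method and asymptotic efficiency}

By \eqref{loop}, the prediction error $\varepsilon(\theta)=(D/C)(y-Gu)$ is
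\begin{equation}\label{pe}
\varepsilon(\theta)=D(a_\beta w+g_\beta x),\qquad
a_\beta=\frac{(FB^o-BF^o)\bar R}{CF},\qquad
g_\beta=\frac{(M+GN)F^oC^o}{\chi C}.
\end{equation}
Note that $a_{\beta^o}=0$ and $g_{\beta^o}=1$, and that $a_\beta(0)=0$ and $g_\beta(0)=1$ for all $\beta$.

The PEM estimator $\wh\theta^{\rm pem}$ is a global minimizer of $\|\varepsilon(\theta)\|$ over a fixed compact set on which $C,F$ are stable and whose interior contains $\lim\theta^o$. Let $J(\theta)=-\partial\varepsilon/\partial\theta^T$ and $J^o=J(\theta^o)$. One GN step from $\wt\theta$ gives
\begin{equation}\label{gn}
\theta^+=\wt\theta+(\wt J^T\wt J)^{-1}\wt J^T\varepsilon(\wt\theta),\qquad \wt J=J(\wt\theta).
\end{equation}
We call an estimator $\wh\theta$ \emph{asymptotically efficient} if
\begin{equation}\label{eff}
\|J^o(\wh\theta-\wh\theta^{\rm pem})\|=o_p(1).
\end{equation}
Since $J^{oT}J^o$ is the conditional information matrix, \eqref{eff} says that every linear function of $\wh\theta$ differs from its ML estimate by a vanishing fraction of a standard error. By Lemma~\ref{lgn}(i) below, \eqref{eff} implies the condition $\sqrt n(\wh\theta-\wh\theta^{\rm pem})=o_p(1)$ used in \cite{Mu}, and the two agree when $D_\infty$ is stable.

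\section{Auxiliary results up to the unit circle}\label{sec3}

Assumptions~\ref{a1}--\ref{a3} are in force in this section. The lemmas are proved in Appendix B.

\subsection{Excitation and drift}

A filter is \emph{admissible} if it equals $P/Q$, where $\deg P\le m+K$ and $Q$ lies in a fixed compact set of stable polynomials of bounded degree. A filter is \emph{geometric} if $\sup_j|A_j|\varrho^{-j}=O_p(1)$ for some fixed $\varrho\in(0,1)$. Both kinds of filter may depend on the data. A signal is \emph{regular} if it equals $A_1w+A_2e$ with geometric filters $A_1,A_2$. Regular signals are $O_p(\sqrt n)$.

\begin{lem}\label{lex}
Uniformly over admissible filters $A_1,A_2$:
\begin{enumerate}[(i)]
\item $\|A_1w+A_2e\|^2=n(\|A_1\|_2^2+\|A_2\|_2^2)(1+O_p(m/\sqrt n))$;
\item $\|A_2x\|\ge c\sqrt n\|A_2\|_2$ and $|\ip{A_1w}{A_2x}|\le O_p(m/\sqrt n)\|A_1w\|\|A_2x\|$;
\item if $A_1(0)=A_2(0)=0$, then $|\ip{e}{A_1w+A_2x}|\le O_p(\sqrt m)\|A_1w+A_2x\|$.
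\end{enumerate}
\end{lem}

By (iii), the projection of $e$ onto any space of such regressors is $O_p(\sqrt m)$, even if the space depends on the data.

\begin{lem}\label{ldrift}
Suppose that Assumption~\ref{a4} holds. Let $A$ be a geometric filter and $f$ a signal.
\begin{enumerate}[(i)]
\item We have $\Lambda\to\infty$, $\|x\|\asymp_p\sqrt{n\Lambda}$ and $\|z^mx\|\asymp_p\sqrt{n\Lambda}$.
\item If $D^of=o_p(\|f\|)$, then $Af=A(1)f+o_p(\|f\|)$.
\item If the drift is simple, then $\Lambda\le Kn$, $\|(1-z)f\|\le K\|D^of\|$ and $Af=A(1)f+O_p(\|D^of\|)$.
\end{enumerate}
\end{lem}

\subsection{The ARX estimator and its filtered signals}

Put $V^o=D^o/C^o$ and $W^o=V^oG^o$. The ARX estimator $(\wh V,\wh W)$ minimizes $\|Vy-Wu\|$ over $V\in1+\cP_m$ and $W\in\cP_m$. Its residual is $\wh e=\wh Vy-\wh Wu$. Let $S=NF^oC^o/\chi^2$, so that $N\bar x=\chi Sx$.

\begin{lem}\label{larx}
We have $\|\wh V-V^o\|_2+\|\wh W-W^o\|_2=O_p(\sqrt{m/n})$. Moreover, there is a polynomial $\wh Z\in\cP_{m+K}$ with $\|\wh Z\|_2=O_p(\sqrt{m/n})$ such that the signal $s=\wh ZSx$ satisfies
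\begin{equation}\label{leak}
\wh e=e+O_p(\sqrt m),\quad \wh Wu=W^ou-Ms+O_p(\sqrt m),\quad \wh Vu=V^ou+Ns+O_p(\sqrt m).
\end{equation}
\end{lem}

Thus the coefficient rate obtained in \cite{LWM} for stable systems persists on the unit circle for Gaussian data. The filtered inputs, however, contain the spurious signal $s$, which vanishes in open loop. The next lemma gives its exact size and is the key to the thresholds.

\begin{lem}\label{lleak}
The signal $s$ constructed in the proof of Lemma~\ref{larx} has the following properties.
\begin{enumerate}[(i)]
\item $s=O_p(\sqrt\nu)$ and $D^os=O_p(\sqrt m)$.
\item If $A$ is geometric and $f$ is regular, then
\[
\ip{Ax}{f}=O_p(n+\sqrt{n\Lambda}),\qquad \ip{As}{f}=O_p\big(\sqrt{m(n+\nu)}\big).
\]
\item Under Assumption~\ref{a4}, $\|s\|\asymp_p\sqrt\nu$. If the drift is simple, then also $s=\wh Z(1)S(1)x+O_p(m)$.
\end{enumerate}
\end{lem}

\subsection{One GN step}

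Define $|h|_n=\sqrt n\|h_\beta\|+\|h_Dx\|$, and let $\Pi$ be the orthogonal projection onto the range of $J^o$. We write $g'_\beta[h]$ for the derivative of $g_\beta$ in the direction $h_\beta$, and likewise $a'_\beta[h]$ and $G'_\beta[h]$.

\begin{lem}\label{lgn}
\begin{enumerate}[(i)]
\item For all $h$, $|h|_n\ge c\sqrt n\|h\|$ and $c|h|_n\le\|J^oh\|\le K|h|_n$.
\item Let $\wt\theta=\theta^o+\wt h$ be any estimator with $\tau:=|\wt h|_n=o_p(\sqrt n)$. Then \eqref{gn} satisfies
\[
J^o(\theta^+-\theta^o)=\Pi e+\Pi\omega+O_p\big(\tau(\sqrt m+\|\omega\|)/\sqrt n\big),
\]
where
\begin{equation}\label{omega}
\omega=-g'_{\wt\beta}[\wt h]\,\wt h_Dx+O_p(\sqrt n\|\wt h_\beta\|\|\wt h\|)=O_p(\tau\|\wt h_\beta\|).
\end{equation}
\item We have $|\wh\theta^{\rm pem}-\theta^o|_n=O_p(\sqrt m)$ and $J^o(\wh\theta^{\rm pem}-\theta^o)=\Pi e+O_p(m/\sqrt n)$.
\end{enumerate}
\end{lem}

This is a version of the classical one-step argument, see for example \cite{Robinson}. The feature that matters here is that \eqref{omega} multiplies the error in $\beta$ by $\|\wt h_Dx\|$, which can be much larger than $\sqrt n\|\wt h_D\|_2$.

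\section{Thresholds for sequential decoupling and an efficient variant}\label{sec4}

\subsection{Algorithm of the SD estimator}

The estimator $\wh\theta^{\rm sd}=(\wh B,\wh C,\wh D,\wh F)$ of \cite[Section 4.1]{Mu} is computed as follows.
\begin{enumerate}[(i)]
\item Compute the ARX estimator $(\wh V,\wh W)$.
\item Regress $\wh Vy$ on lags of $-\wh Wu$ and $\wh Vu$. Equivalently, $(\wh F,\wh B)$ minimizes $\|\wh e+(F\wh W-B\wh V)u\|$.
\item With $\wh G=\wh B/\wh F$, regress $\wh Vy-\wh Gu$ on lags of $-\wh Wu$ and $\wh Gu$. Equivalently, $(\wh C,\wh D)$ minimizes $\|\wh e+(C\wh W-D\wh G)u\|$.
\end{enumerate}
The estimator $\wh\theta^{\rm sdgn}$ is the result of one step \eqref{gn} from $\wh\theta^{\rm sd}$.

\subsection{Consistency and asymptotic efficiency}

For an increment $h=(h_F,h_B)$ of the plant parameters, define the matrix $\Phi$ and the vector $\bl$ by
\[
\Phi h=(h_FW^o-h_BV^o)u,\qquad \bl^Th=h_F(1)M(1)+h_B(1)N(1).
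\]
The columns of $\Phi$ are regular, because $D^ou$ is. By Lemma~\ref{lex}(i) and \eqref{coprime}, $\Sigma_n=\Phi^T\Phi/n$ converges in probability to a deterministic matrix $\Sigma>0$. Put $h^\sharp=\Sigma^{-1}\bl$, and let $\wh h=(\wh F-F^o,\wh B-B^o)$ be the error of the plant estimate.

\begin{thm}\label{thm1}
Let Assumptions~\ref{a1}--\ref{a3} hold.
\begin{enumerate}[(i)]
\item If $N=0$, then $\wh\theta^{\rm sd}-\theta^o=O_p(\sqrt{m/n})$. For any $N$, if $\nu=o(n)$, then $\wh\theta^{\rm sd}-\theta^o=O_p(\sqrt{\nu/n})$.
\item If Assumption~\ref{a4} holds and $\nu\ge cn$, then $1/\|\wh h\|=O_p(1)$. Hence, under Assumption~\ref{a4}, the SD estimator is consistent if and only if $m\Lambda=o(n)$.
\item If Assumption~\ref{a4} holds with simple drift and $\nu/n\to\infty$, then $(\wh F,\wh B)$ converges in probability to
\[
(\bar F,\bar B)=(F^o,B^o)-\frac{\chi(1)}{\bl^Th^\sharp}h^\sharp,\qquad\text{and}\qquad \bar F(1)M(1)+\bar B(1)N(1)=0 .
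\]
\end{enumerate}
\end{thm}
\noindent The proof is in Appendix A.1.

\begin{rem}
Part (iii) covers every fixed $D^o=(1-z)D_s$ with $D_s$ stable, since $\nu/n$ is then of order $m$. The limit model, connected to the controller that generated the data, has a closed-loop pole at $1$. If $\bar F(1)\ne0$, its static gain is $-M(1)/N(1)$ whatever the true plant is. Under integral control this gain is zero.
\end{rem}

Efficiency is lost well before consistency.

\begin{thm}\label{thm2}
Let Assumptions~\ref{a1}--\ref{a4} hold with simple drift, $B^o(1)\ne0$ and $\nu=o(n)$.
\begin{enumerate}[(i)]
\item We have
\[
\|J^o(\wh\theta^{\rm sdgn}-\wh\theta^{\rm pem})\|=O_p\big(\nu^{3/2}/n+\sqrt{m\nu/n}\big).
\]
In particular, SDGN is consistent, and it is asymptotically efficient if $m\Lambda=o(n^{2/3})$.
\item Suppose also that $p_c=0$, $M(1)\ne0$ and
\begin{equation}\label{gain}
h^\sharp_B(1)F^o(1)\ne h^\sharp_F(1)B^o(1).
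\end{equation}
If $\nu\ge cn^{2/3}$, then $\|J^o(\wh\theta^{\rm sdgn}-\wh\theta^{\rm pem})\|\asymp_p\nu^{3/2}/n$, so SDGN is not asymptotically efficient.
\end{enumerate}
\end{thm}
\noindent The proof is in Appendix A.2.

Condition \eqref{gain} says that the bias direction $h^\sharp$ changes the static gain to first order. It is automatic when $p_f=0$, because then $N(1)h_B^\sharp(1)=\bl^T\Sigma^{-1}\bl>0$.

\subsection{A uniformly efficient variant}

Lemma~\ref{larx} suggests matching the ARX coefficients instead of the filtered inputs. Lemma~\ref{lgn} suggests fitting $D$ to a signal that contains the drift. This leads to the following \emph{residual decoupling} estimator with GN refinement, denoted by $\wh\theta^{\rm rdgn}$.
\begin{enumerate}[(a)]
\item Compute the ARX estimator $(\wh V,\wh W)$.
\item Minimize $\|F\wh W-B\wh V\|_2^2+\|C\wh V-D\|_2^2$ over $\theta$, and keep only $\wt\beta=(\wt B,\wt C,\wt F)$.
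\item Form $\wt v=(y-\wt Gu)/\wt C$, and let $\wt D$ minimize $\|D\wt v\|$.
\item Take one step \eqref{gn} from $(\wt\beta,\wt D)$.
\end{enumerate}
Step (b) is the unweighted second step of WNSF \cite{WNSF}, without truncation of the products. Step (c) is the residual autoregression of Cochrane and Orcutt \cite{CO}. What is new is the guarantee for their combination.

\begin{thm}\label{thm3}
Let Assumptions~\ref{a1}--\ref{a3} hold. Then
\[
\|J^o(\wh\theta^{\rm rdgn}-\wh\theta^{\rm pem})\|=O_p(m/\sqrt n),
\]
so $\wh\theta^{\rm rdgn}$ is asymptotically efficient with no restriction on $\Lambda$.
\end{thm}
\noindent The proof is in Appendix A.3.

\begin{rem}
Theorem~\ref{thm3} covers multiple, seasonal and nearly unit roots. It holds along every convergent sequence of polynomials $D^o$. By passing to subsequences, it is therefore uniform over any compact set of $D^o$ with $|\lambda_i|\le1$ and no factor in common with $C^o$, provided that these models lie in the interior of the PEM domain.
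\end{rem}

\section{An illustrative example}\label{sec5}

A GN step could in principle repair an inconsistent starting point. In the following example it does not. Let $p_b=p_f=p_d=1$, $p_c=0$, and
\begin{equation}\label{ex}
y=\frac{-z/2}{1+z/2}\,u+\frac1{1-\lambda z}\,e,\qquad u=-y+\frac1{\sqrt2\,(1+z/2)}\,w,
\end{equation}
where $\lambda=\lambda_n\in[0,1]$ tends to $1$. Here $\chi=1$ and $\rho=1/2$, and Assumptions~\ref{a1}, \ref{a2} and \ref{a4} hold with simple drift.

\begin{thm}\label{thm4}
For the system \eqref{ex} and any $m$ satisfying Assumption~\ref{a3}, SDGN is consistent if and only if $m\Lambda=o(n)$. It is asymptotically efficient if and only if $m\Lambda=o(n^{2/3})$.
\end{thm}
\noindent The proof is in Appendix A.4.

For $m$ of order $\log n$, efficiency therefore requires $1-\lambda\gg n^{-2/3}\log n$, and consistency requires $1-\lambda\gg n^{-1}\log n$. For the random walk $\lambda=1$, the SD plant estimate tends to $-\frac34z/(1-\frac14z)$. Its static gain is $-1$, while the true gain is $-1/3$. The variant of Theorem~\ref{thm3} is efficient in all these cases.

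\section{Conclusions}\label{sec6}

Under drift and feedback, the consistency of the SD estimator extends exactly to $m\Lambda=o(n)$. For simple drift and nonzero plant gain, the efficiency of SDGN extends to $m\Lambda=o(n^{2/3})$ and in general no further. These limits come from the algorithm and not from the data, since a different choice of the two reduction steps reproduces ML up to and on the unit circle.

Our analysis is for Gaussian data, zero initial conditions and a single GN step. We have not determined the efficiency threshold of SDGN for multiple drift, or what happens when GN iterations from an inconsistent SD estimate are run to convergence.

\appendix
\section*{Appendix A: Proofs of main results}

\subsection*{A.1\quad Proof of Theorem \ref{thm1}}

\textit{Normal equations of the dynamic model.}
Put $Lh=h_FM+h_BN$. By \eqref{leak}, the residual in step (ii) at $(F^o,B^o)+h$ is
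\[
e+\Phi h-(\chi+Lh)s+O_p(\sqrt m)(1+\|h\|).
\]
The regressor in direction $k$ is
\[
(k_F\wh W-k_B\wh V)u=\Phi k-(Lk)s+O_p(\sqrt m)\|k\|=O_p(\sqrt{n+\nu})\|k\|.
\]
These two signals are orthogonal at $h=\wh h$. We bound the term containing $e$ by Lemma~\ref{lex}(iii), and the products of $s$ with columns of $\Phi$ by Lemma~\ref{lleak}(ii). Uniformly in $k$, this gives
\begin{equation}\label{normal}
nk^T\Sigma_n\wh h+\ip{(\chi+L\wh h)s}{(Lk)s}=O_p\big(\sqrt{m(n+\nu)}\big)(1+\|\wh h\|)\|k\|.
\end{equation}

\textit{Part (i).}
If $N=0$, then $s=0$, and the following argument applies with $\nu$ replaced by $m$. Let $\nu=o(n)$. Taking $k=\wh h$ in \eqref{normal} gives $cn\|\wh h\|\le O_p(\nu)+O_p(\sqrt{mn})(1+\|\wh h\|)$. Hence
\begin{equation}\label{delta}
\wh h=O_p(\delta),\qquad \delta:=\nu/n+\sqrt{m/n}\le K\sqrt{\nu/n}.
\end{equation}
In particular, $\wh F$ is stable with probability tending to one, and $\|\wh G-G^o\|_1=O_p(\delta)$.

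For $k=(k_C,k_D)$ put $\Psi k=(k_C\wh W-k_D\wh G)u$. We have $C^oW^o=D^oG^o$ and $D^ou=O_p(\sqrt n)$. So by \eqref{leak}, the residual in step (iii) at $(C^o,D^o)+k$ is
\begin{equation}\label{res3}
e-C^oMs+O_p(\sqrt n\delta)+\Psi k,
\end{equation}
where the $O_p$ term does not depend on $k$. The filter $k_C\wh W-k_D\wh G$ converges in $\|\cdot\|_2$ to $G^o(k_CD_\infty-k_DC^o)/C^o$. Thus \eqref{coprime} and Lemma~\ref{lex}(i),(ii), applied to the part of $u$ driven by $w$, give
\begin{equation}\label{Psi}
\|\Psi k\|\ge c\sqrt n\|k\|.
\end{equation}
The projection of $e$ onto the range of $\Psi$ is $O_p(\sqrt m)$. Therefore $\wh k=(\wh C-C^o,\wh D-D^o)$ satisfies $\Psi\wh k=O_p(\sqrt\nu)$, and $\wh k=O_p(\sqrt{\nu/n})$.

\textit{Part (ii).}
By Lemma~\ref{lleak}, $\|s\|^2\asymp_p\nu$ and $D^os=o_p(\|s\|)$. Take $k_F=0$ and $k_B=z$ in \eqref{normal}. Lemma~\ref{ldrift}(ii) gives
\[
\ip{\chi s}{zNs}=(\chi(1)N(1)+o_p(1))\|s\|^2.
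\]
Since $\nu\ge cn$, the other terms on the left of \eqref{normal} are $O_p(\nu)\|\wh h\|$, and the right side is $o_p(\nu)(1+\|\wh h\|)$. Division by $\|s\|^2$ yields
\[
0<|\chi(1)N(1)|\le o_p(1)+O_p(1)\|\wh h\|,
\]
which is the first claim. If $\nu/n\not\to0$, we apply it along a subsequence on which $\nu\ge cn$.

\textit{Part (iii).}
We first derive a formula that holds for simple drift and any $\nu$. Put $T=\|s\|^2/n\asymp_p\nu/n$ and $\epsilon_n=\sqrt{m(n+\nu)}/n$. Since $\Lambda\le Kn$, we have $\epsilon_n\le Km/\sqrt n\to0$. Lemmas~\ref{ldrift}(iii) and~\ref{lleak}(i) give $As=A(1)s+O_p(\sqrt m)$ for geometric $A$. Hence \eqref{normal} becomes
\[
(\Sigma_n+T\bl\bl^T)\wh h=-T\chi(1)\bl+O_p(\epsilon_n)(1+\|\wh h\|).
\]
The matrix on the left has a bounded inverse, and
\[
(\Sigma_n+T\bl\bl^T)^{-1}\bl=\frac{\Sigma_n^{-1}\bl}{1+T\bl^T\Sigma_n^{-1}\bl}.
\]
It follows that $\wh h=O_p(1)$, and then that
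\begin{equation}\label{formula}
\wh h=-\frac{T\chi(1)}{1+T\bl^Th^\sharp}\big(h^\sharp+o_p(1)\big)+O_p(\epsilon_n),\qquad
\chi(1)+\bl^T\wh h=\frac{\chi(1)+o_p(1)}{1+T\bl^Th^\sharp}.
\end{equation}
Here $\bl^Th^\sharp>0$ because $N(1)\ne0$, and $\chi(1)+\bl^T\wh h=\wh F(1)M(1)+\wh B(1)N(1)$. If $\nu/n\to\infty$, then $T\to\infty$ in probability, and (iii) follows. \qed

\subsection*{A.2\quad Proof of Theorem \ref{thm2}}

We keep the notation of A.1. Write $D^o=(1-\lambda z)D_s$, where $\lambda\to1$ and $D_s$ tends to a stable polynomial. Then $(1-\lambda z)x$ and $(1-\lambda z)u$ are regular.

Let $\xi=z\wh Gu$, which is minus a column of $\Psi$. By \eqref{loop} and Lemmas~\ref{ldrift} and~\ref{lleak}(ii),
\begin{equation}\label{xi}
\xi=-\wh G(1)\chi(1)S(1)x+O_p(\sqrt n),\qquad \|\xi\|\asymp_p\sqrt{n\Lambda},\qquad \ip{\xi}{f}=O_p(n)
\end{equation}
for every regular $f$. The middle relation uses $B^o(1)N(1)\ne0$.

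For $k=O_p(1)$, decompose $k_D=(1-\lambda z)k'+\zeta z$ with $k'\in\cP_{p_d-1}$ and $\zeta\in\mathbb R$. By \eqref{leak},
\begin{equation}\label{split}
\Psi k=f-\zeta\xi+O_p(\sqrt\nu),\qquad\text{where } f=k_CW^ou-k'\wh G(1-\lambda z)u\ \text{ is regular.}
\end{equation}
For unit vectors $k$, \eqref{split} and \eqref{Psi} give $|\zeta|\|\xi\|\le\|\Psi k\|+O_p(\sqrt n)=O_p(\|\Psi k\|)$. Since $\|\xi\|\asymp_p\|x\|$, homogeneity gives
\begin{equation}\label{kDx}
k_Dx=O_p(\|\Psi k\|)\qquad\text{uniformly in }k.
\end{equation}

\textit{Part (i).}
By \eqref{kDx}, $\wh k_Dx=O_p(\sqrt\nu)$. We next show that $\wh k_C=O_p(\delta)$. By \eqref{Psi}, the terms $e$ and $O_p(\sqrt n\delta)$ in \eqref{res3} contribute $O_p(\delta)$ to $\wh k$, so only $C^oMs$ needs attention.

Fix a coefficient of $C$, and let $k$ be the corresponding column of $n(\Psi^T\Psi)^{-1}$. The contribution of $C^oMs$ to this coefficient is $\ip{\Psi k}{C^oMs}/n$. We have $k=O_p(1)$ and $\Psi k\perp\xi$. Taking the inner product of \eqref{split} with $\xi$ and using \eqref{xi} gives
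\[
|\zeta|\|\xi\|=O_p(\sqrt{n/\Lambda}+\sqrt\nu).
\]
Therefore \eqref{split} and Lemma~\ref{lleak}(i),(ii) give
\[
\ip{\Psi k}{C^oMs}=O_p(\sqrt{mn})+O_p(\sqrt{n/\Lambda}+\sqrt\nu)\sqrt\nu=O_p(\sqrt{mn}+\nu)=O_p(n\delta).
\]
Thus $\wt h=\wh\theta^{\rm sd}-\theta^o$ has $\wt h_\beta=O_p(\delta)$ and $|\wt h|_n=O_p(\sqrt\nu)$. Lemma~\ref{lgn}(ii),(iii) now give the bound $O_p(\delta\sqrt\nu)$ stated in (i).

This bound is $o_p(\sqrt n)$, so consistency follows from Lemma~\ref{lgn}(i),(iii). It is $o_p(1)$ when $\nu=o(n^{2/3})$, because $m=o(n^{1/3})$.

\textit{Part (ii).}
Since $cn^{2/3}\le\nu=o(n)$, we have
\[
m=o(\sqrt\nu),\qquad \sqrt{m/n}=o(\nu/n),\qquad \sqrt n\delta=o(\sqrt\nu).
\]
So \eqref{formula} gives $\wh h=-T\chi(1)(h^\sharp+o_p(1))$.

By Lemma~\ref{lleak}(iii), \eqref{xi} and $M(1)\ne0$, there is a scalar $\zeta_0$ such that
\[
Ms=-\zeta_0\xi+o_p(\sqrt\nu),\qquad |\zeta_0|\asymp_p\sqrt{m/n}.
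\]
As $p_c=0$, the residual \eqref{res3} equals $e+\Psi(k-\zeta_0z)+o_p(\sqrt\nu)$. Hence $\Psi(\wh k-\zeta_0z)=o_p(\sqrt\nu)$. By \eqref{Psi} and \eqref{kDx},
\[
\wh k_Dx=\zeta_0zx+o_p(\sqrt\nu),\qquad \wh\theta^{\rm sd}-\theta^o=o_p(\sqrt{\nu/n}).
\]
We substitute these relations into \eqref{omega} and use Lemma~\ref{ldrift}(iii). This gives
\[
\omega=T\chi(1)\gamma\zeta_0\,zx+o_p(\nu^{3/2}/n),\qquad
\gamma=g'_{\beta^o}[h^\sharp](1)=\frac{N(h^\sharp_BF^o-h^\sharp_FB^o)}{\chi F^o}\bigg|_{z=1}.
\]
By \eqref{gain}, $\gamma\ne0$. Since $-zx$ is a column of $J^o$, we get $\|\Pi\omega\|\asymp_p\nu^{3/2}/n$. The remainders in Lemma~\ref{lgn}(ii),(iii) are $o_p(\nu^{3/2}/n)$, which proves (ii). \qed

\subsection*{A.3\quad Proof of Theorem \ref{thm3}}

By Lemma~\ref{larx}, the residual of step (b) at $\theta^o$ is $O_p(\sqrt{m/n})$. The regression map
\[
h\mapsto(h_F\wh W-h_B\wh V,\ h_C\wh V-h_D)
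\]
converges in probability to a map that is injective by \eqref{coprime}. Hence $\wt\beta-\beta^o=O_p(\sqrt{m/n})$.

By \eqref{pe}, $\wt v=a_{\wt\beta}w+g_{\wt\beta}x$, where $\|a_{\wt\beta}\|_1+\|g_{\wt\beta}-1\|_1=O_p(\sqrt{m/n})$. Consequently $D^o\wt v=e+O_p(\sqrt m)$. Also, by Lemma~\ref{lex}(ii), $h_D\wt v=h_Dx+o_p(\|h_Dx\|)$ uniformly in $h_D$.

The signal $(D^o-\wt D)\wt v$ is the projection of $D^o\wt v$ onto the lags of $\wt v$. It is $O_p(\sqrt m)$ by Lemma~\ref{lex}(iii), and so $(\wt D-D^o)x=O_p(\sqrt m)$.

Lemma~\ref{lgn}(ii) now applies with $\tau=O_p(\sqrt m)$ and $\omega=O_p(m/\sqrt n)$. It gives
\[
J^o(\wh\theta^{\rm rdgn}-\theta^o)=\Pi e+O_p(m/\sqrt n).
\]
Subtracting the expansion in Lemma~\ref{lgn}(iii) finishes the proof. \qed

\subsection*{A.4\quad Proof of Theorem \ref{thm4}}

\textit{Reduction to $\nu\ge cn$.}
For \eqref{ex} we have $D^ou=D^ow/\sqrt2-F^oe$. On the unit circle, $|1-z|^2/2+|1+z/2|^2=9/4$, so $D^ou$ is white in the limit. Precisely, Lemma~\ref{lex}(i) gives
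\begin{equation}\label{white}
n^{-1}\|AD^ou\|^2=\tfrac94\|A\|_2^2+o_p(1),\qquad n^{-1}\ip{e}{AD^ou}=o_p(1),
\end{equation}
uniformly over admissible $A$ with $A(0)=0$ and $\|A\|_2\le K$.

Write $F=1+fz$ and $B=bz$. Since $\|G^o\|_2^2=1/3$, in the coordinates $(f,b)$ we have
\[
\Sigma=\operatorname{diag}(3/4,9/4),\qquad \bl=(1,1)^T,\qquad h^\sharp=(4/3,4/9)^T.
\]
Thus \eqref{gain} holds, and Theorem~\ref{thm2} settles the case $\nu=o(n)$. An efficient estimator is consistent, by Lemma~\ref{lgn}(i),(iii). After passing to subsequences, it remains to prove that SDGN is inconsistent when $\nu\ge cn$. In that case $m^2=o(\Lambda)$.

\textit{The starting point.}
Write $\wt\beta$ for the SD estimate of $(f,b)$. By \eqref{formula},
\begin{equation}\label{segment}
\wt\beta=\Big(\frac12-\frac{3\mu}4,\ -\frac12-\frac\mu4\Big)+o_p(1),\qquad \mu=\frac{16T}{9+16T}\in[0,1],\qquad \frac1\mu=O_p(1).
\end{equation}
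So $\wh F$ stays in a compact set of stable polynomials, $\wh G(1)$ stays away from zero, and \eqref{xi} remains valid. The residual in step (iii) at $D^o$ is $O_p(\sqrt\nu)$ by \eqref{leak}, and the only regressor is $\xi$. Hence
\[
\wh D=D^o+\zeta z,\qquad \zeta=O_p(\sqrt{m/n}).
\]
Let $v=y-\wh Gu$. By \eqref{pe} and Lemma~\ref{ldrift}(iii), $zv=g_{\wt\beta}(1)x+O_p(\sqrt n)$. The second formula in \eqref{formula} gives $1/g_{\wt\beta}(1)=O_p(1+T)=O_p(m)$. Thus
\[
x':=zv/g_{\wt\beta}(1)=x+O_p(m\sqrt n).
\]

\textit{The GN step.}
The step returns $\wt\beta+h$ and $D^o+\alpha z$, where $(h,\alpha)$ minimizes the norm of
\[
(D^o+\alpha z)v-\wh DG'_{\wt\beta}[h]u
=e+\big(G^o-\wh G-G'_{\wt\beta}[h]\big)D^ou+\alpha zv-\zeta zG'_{\wt\beta}[h]u .
\]
By Lemma~\ref{ldrift}(iii), the last term is a multiple of $x'$ plus an error that is linear in $h$ and of size $O_p(|\zeta|m\sqrt n)\|h\|=o_p(\sqrt n)\|h\|$. The multiple of $x'$ is absorbed by the free coefficient $\alpha$.

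For regular $f$, Lemma~\ref{lleak}(ii) gives
\[
\ip{x'}{f}/\|x'\|=O_p(m\sqrt{n/\Lambda})=o_p(\sqrt n).
\]
So projecting out $x'$ changes each remaining signal by $o_p(\sqrt n)$. By \eqref{white}, the minimizer is $h=h^\dagger(\wt\beta)+o_p(1)$, where
\[
h^\dagger(\beta)=\arg\min_h\|G^o-G-G'_\beta[h]\|_2 .
\]
This function is continuous near the segment in \eqref{segment}.

\textit{The step misses the true value.}
Take $\beta=(f,b)$ on this segment with $0<\mu\le1$, and suppose that $\beta+h^\dagger(\beta)=\beta^o$. A direct computation gives
\[
G^o-G-G'_\beta[\beta^o-\beta]=zA,\qquad A=\frac{(f-f^o)\,zP}{F^oF^2},\qquad P=b^oF-bF^o .
\]
The filter $zA$ must be orthogonal to $z/F$ and $z^2/F^2$, which span the range of $G'_\beta$. These two inner products are the value and the derivative of $A$ at $z=-f$. Since $f\ne f^o$, the polynomial $zP$ must have a double zero there. This is impossible, because $\deg P\le1$ and $P(0)=b^o-b=\mu/4\ne0$.

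By continuity, $\|\beta+h^\dagger(\beta)-\beta^o\|$ is bounded away from zero on $\epsilon\le\mu\le1$ for each $\epsilon>0$. As $1/\mu=O_p(1)$, SDGN is inconsistent. \qed

\section*{Appendix B: Proofs of auxiliary lemmas}

We use two probabilistic facts. The first is the self-normalized inequality \cite[Theorem 1]{APS}, a relative of the bound of Lai and Wei \cite{LaiWei82}. Suppose that row $t$ of a matrix $U$ is a function of $w$ and $e(1),\dots,e(t-1)$. Then, with probability at least $1-\epsilon$,
\begin{equation}\label{self}
e^TU(nI+U^TU)^{-1}U^Te\le\log\det(I+U^TU/n)+2\log(1/\epsilon).
\end{equation}

The second is a standard small-ball bound. Let $g$ be a Gaussian vector with any mean, whose covariance has eigenvalues $\sigma_i$ and trace $\sigma>0$. For $a>0$,
\[
E\exp(-a\|g\|^2)\le\prod_i(1+2a\sigma_i)^{-1/2}\le(1+2a\sigma)^{-1/2}.
\]
Markov's inequality with $a=1/(\epsilon\sigma)$ gives
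\begin{equation}\label{ball}
P(\|g\|^2\le\epsilon\sigma)\le2\sqrt\epsilon .
\end{equation}

\subsection*{B.1\quad Proof of Lemma \ref{lex}}

Each $(1-\lambda_iz)^{-1}$ has operator norm at most $n$ on signals of length $n$, so $\|x\|\le n^{p_d}\|e\|$. An admissible $A=P/Q$ has $\|P\|_2\le K\|A\|_2$, and hence $|A_j|\le K\|A\|_2\varrho^{j-m}$ for a fixed $\varrho<1$.

Assumption~\ref{a3} implies $m\ge c\log n$. We can therefore choose $\ell=O(m)$ so that the coefficients of $A$ beyond lag $\ell$ have absolute sum at most $n^{-p_d-1}\|A\|_2$. Dropping them changes $Aw$, $Ae$ and $Ax$ by $O_p(n^{-1/2})\|A\|_2$, which is negligible in (i)--(iii). It suffices to treat polynomials of degree at most $\ell$.

(i) Consider the Gram matrix of $\{z^jw,z^je:0\le j\le\ell\}$. Each entry differs from the corresponding entry of $nI$ by $O(\sqrt n)$ in root mean square. The Frobenius norm of the difference is thus $O_p(m\sqrt n)$.

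(ii) We transfer excitation through $D^o$, as in \cite{LaiWei86}. We have $\|A_2e\|=\|D^oA_2x\|\le2^{p_d}\|A_2x\|$, so the first claim follows from (i).

Let $\Pi_x$ project onto the span of $x,\dots,z^\ell x$. It is independent of $w$, so $E\sum_{j\le\ell}\|\Pi_xz^jw\|^2\le(\ell+1)^2$. Hence $\|\Pi_xA_1w\|\le O_p(m)\|A_1\|_2$, which gives the second claim.

(iii) Let $U$ have columns $z^jw$ and $z^jx$ for $1\le j\le\ell$. By (i) and (ii), $U^TU\ge cnI$, and so $nI+U^TU\le KU^TU$.

Replace $z^jx$ by $z^jD^ox=z^je$ for $j\le\ell-p_d$. This column operation is unit triangular and preserves $\det U^TU$. Afterwards, $p_d$ columns have squared norm at most $2n^{2p_d+1}$, and all others have squared norm at most $2n$, with probability tending to one. Hadamard's inequality gives
\[
\log\det(I+U^TU/n)\le K\ell+2p_d^2\log n=O(m).
\]
By \eqref{self}, $e^TU(U^TU)^{-1}U^Te=O_p(m)$, which is (iii). \qed

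\subsection*{B.2\quad Proof of Lemma \ref{ldrift}}

(i) The coefficients of $1/D_\infty$ are not square summable, so $\Lambda\to\infty$ by Fatou's lemma. The upper bounds follow from $E\|x\|^2\le n\Lambda$.

For the lower bounds, let $k=\lfloor n/(2p_d)\rfloor$. The function $\prod_i(1-\lambda_i^kz^k)/D^o$ is a polynomial of degree less than $p_dk$. Hence
\[
|\psi_j|\le2^{p_d}\max_{1\le i\le p_d}|\psi_{j-ik}|\qquad\text{for } j\ge p_dk.
\]
It follows that $\sum_{j<a+k}\psi_j^2\le K\sum_{j<a}\psi_j^2$ for $a\ge p_dk$. A bounded number of iterations gives $\Lambda\le K\sum_{j<n/2}\psi_j^2$. Thus
\[
E\|z^mx\|^2=\sum_{j<n-m}(n-m-j)\psi_j^2\ge cn\Lambda.
\]
Now use \eqref{ball} and $\|x\|\ge\|z^mx\|$.

(ii) Let $d$ be the multiplicity of the zero at $1$. The other factor of $D_\infty$ is stable and $D^o\to D_\infty$, so $(1-z)^df=o_p(\|f\|)$. For any integer $k\ge1$ and any signal $g$, the identity $k(1-z)=(1-z^k)+\sum_{i<k}(1-z^i)(1-z)$ gives
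\[
\|(1-z)g\|\le2\|g\|/k+k\|(1-z)^2g\|.
\]
Apply this to $g=(1-z)^{j-1}f$ for $j=d-1,\dots,1$, with $k$ arbitrarily large. We obtain $(1-z)f=o_p(\|f\|)$. The claim follows from
\begin{equation}\label{freeze}
\|Af-A(1)f\|\le\Big(\sum_jj|A_j|\Big)\|(1-z)f\|.
\end{equation}

(iii) For large $n$, $D^o=(1-\lambda z)D_s$ with $0\le\lambda\le1$ and $\|1/D_s\|_1\le K$. Hence $|\psi_j|\le K$ and $\Lambda\le Kn$. Also $\|(1-z)/(1-\lambda z)\|_1\le2$, which gives $\|(1-z)f\|\le K\|D^of\|$. The last claim follows from \eqref{freeze}. \qed

\subsection*{B.3\quad Proof of Lemma \ref{larx}}

We truncate $V^o$ and $W^o$ in a way that keeps the factor $D^o$. Let $V_m=D^o[1/C^o]$ and $W_m=D^o[G^o/C^o]$, where $[\cdot]$ denotes truncation at degree $m-p_d$. The discarded tails have $\|\cdot\|_1$ norm $O(\rho_1^m)=o(n^{-1/2})$, and $D^oy$ and $D^ou$ are $O_p(\sqrt n)$. So replacing $(V^o,W^o)$ by $(V_m,W_m)$ changes each filtered signal by $o_p(1)$.

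Write $(V,W)=(V_m,W_m)+\eta$ with $\eta=(\eta_V,\eta_W)\in\cP_m^2$, and define
\[
Z=F^o\eta_W-B^o\eta_V,\qquad Y=M\eta_V+N\eta_W .
\]
These relations can be inverted:
\begin{equation}\label{invert}
\chi\eta_W=MZ+B^oY,\qquad \chi\eta_V=-NZ+F^oY .
\end{equation}
By \eqref{loop}, the ARX residual is $e+o_p(1)-X\eta$, where
\[
X\eta=\eta_Wu-\eta_Vy=Z\bar Rw-Y\bar x .
\]
Lemma~\ref{lex}(i),(ii) and \eqref{invert} give
\[
\|X\eta\|^2\ge c\,(n\|Z\|_2^2+\|Yx\|^2)\quad\text{and}\quad n\|Z\|_2^2+\|Yx\|^2\ge cn\|\eta\|^2.
\]
By Lemma~\ref{lex}(iii), the LS solution $\wh\eta$ has $X\wh\eta=O_p(\sqrt m)$. Let $\wh Z,\wh Y$ be the polynomials associated with $\wh\eta$. Then $\|\wh\eta\|$ and $\|\wh Z\|_2$ are $O_p(\sqrt{m/n})$, while $\wh Yx$ and $\wh e-e$ are $O_p(\sqrt m)$.

Finally, \eqref{loop}, \eqref{invert} and Lemma~\ref{lex}(i) give
\[
\wh\eta_Wu=\wh\eta_WF^o\bar Rw-(M\wh Z+B^o\wh Y)Sx=-Ms+O_p(\sqrt m).
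\]
In the same way, $\wh\eta_Vu=Ns+O_p(\sqrt m)$. \qed

\subsection*{B.4\quad Proof of Lemma \ref{lleak}}

The difficulty is that $\wh Z$ and $x$ are dependent. We condition on $e$, which fixes $x$, and use the randomness of $w$.

\textit{A conditionally Gaussian approximation.}
Write $Z_\eta$ for the polynomial $Z$ associated with $\eta$. Split $X=X_w+X_e$, where $X_w\eta=Z_\eta\bar Rw$ and $X_e\eta=-Y\bar x$. Define a symmetric matrix $\Gamma$, which depends only on $e$, by
\[
\eta^T\Gamma\eta=n\|\bar RZ_\eta\|_2^2+\|X_e\eta\|^2.
\]
By Lemma~\ref{lex}, $\Gamma\ge cnI$ and $\Gamma^{-1/2}X^TX\Gamma^{-1/2}=I+O_p(m/\sqrt n)$ in operator norm. Let
\[
\eta^*=\Gamma^{-1}X^Te=\eta^w+\eta^e,\qquad \eta^w=\Gamma^{-1}X_w^Te,\qquad \eta^e=\Gamma^{-1}X_e^Te,
\]
and let $Z^*=Z^w+Z^e$ be the associated polynomials. The normal equations $X^TX\wh\eta=X^T(e+o_p(1))$ give
\[
\Gamma^{1/2}(\wh\eta-\eta^*)=O_p(m^{3/2}/\sqrt n)+o_p(1)=o_p(1).
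\]
Therefore
\begin{equation}\label{approx}
\|\wh Z-Z^*\|_2=o_p(n^{-1/2}),\qquad \|\wh Z-Z^*\|_1=o_p(\sqrt{m/n}).
\end{equation}

Given $e$, the vector $\eta^e$ is constant and $\eta^w$ is centered Gaussian. For $\phi\in\mathbb R^{2m}$, put $\eta'=\Gamma^{-1}\phi$. Then $\phi^T\eta^w=\ip{\bar RZ_{\eta'}w}{e}$ has conditional variance $\|\bar RZ_{\eta'}\check e\|^2$, where $\check e$ is $e$ reversed in time. Apply Lemma~\ref{lex}(i) to $\check e$. On an event that depends only on $e$ and has probability tending to one, for all $\phi$,
\begin{equation}\label{var}
\tfrac12n\|\bar RZ_{\eta'}\|_2^2\le\operatorname{Var}(\phi^T\eta^w\mid e)\le2\phi^T\Gamma^{-1}\phi\le K\|\phi\|^2/n .
\end{equation}

Let $k=\max(\deg M,\deg N)$. For $P\in\cP_{m-k}$, the direction $\eta_P=(-NP,MP)$ has $Y=0$ and $Z=\chi P$. Only the reference carries information about these directions. For every $\eta$,
\begin{equation}\label{free}
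X_e\eta_P=0,\qquad \eta^T\Gamma\eta_P=n\ip{\bar RZ_\eta}{RP}.
\end{equation}

\textit{Part (i).}
By \eqref{var}, $\operatorname{Cov}(Z^w\mid e)\le KI/n$. With \eqref{approx} and Lemma~\ref{larx}, this gives $\|Z^e\|_2=O_p(\sqrt{m/n})$. We claim that $\|Z^e\|_1$ obeys the same bound.

Let $\Omega(z)=R(1/z)\bar R(z)$, a rational function without zeros or poles on the unit circle. By \eqref{free}, $\eta_P^T\Gamma\eta^e=\ip{X_e\eta_P}{e}=0$. Hence the Laurent coefficients of $\Omega Z^e$ with indices $1,\dots,m-k$ vanish. Since $Z^e\in\cP_{m+K}$, the coefficient with index $j$ is at most $K\varrho^{|j|}\|Z^e\|_2$ for $j\le0$, and at most $K\varrho^{j-m}\|Z^e\|_2$ for $j>m-k$. Thus
\[
\|Z^e\|_1\le\|1/\Omega\|_1\|\Omega Z^e\|_1\le K\|Z^e\|_2,
\]
as claimed.

Now let $f_j$ be any vectors or scalars determined by $e$. The covariance bound gives
\[
E\Big(\Big\|\sum_jZ^w_jf_j\Big\|^2\Bigm|e\Big)\le\frac Kn\sum_j\|f_j\|^2.
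\]
Combining this with the $\|\cdot\|_1$ bounds on $Z^e$ and $\wh Z-Z^*$, we obtain
\begin{equation}\label{master}
\sum_j\wh Z_jf_j=O_p(\sqrt{m/n})\max_j\|f_j\|.
\end{equation}
The choice $f_j=z^jSx$ gives $s=O_p(\sqrt\nu)$, because $E\|x\|^2\le n\Lambda$. Also $D^os=\wh ZSe=O_p(\sqrt m)$ by Lemma~\ref{lex}(i).

\textit{Part (ii).}
Let $g$ be $e$ or $w$, and let $a,i\ge0$. The Gaussian quadratic or bilinear form $\ip{z^ax}{z^ig}$ has variance at most $2n\Lambda$, since its matrix has squared Frobenius norm at most $n\Lambda$. Its mean is zero if $a>i$. Otherwise its mean has modulus at most $n|\psi_{i-a}|\le n(i+1)^{p_d}$.

Summing over $a$ and $i$ with geometric weights proves the first bound. For the second, Cauchy--Schwarz gives
\[
|\ip{z^a\wh Zx}{z^ig}|\le\|\wh Z\|_2\Big(\sum_{j\le m+K}\ip{z^{a+j}x}{z^ig}^2\Big)^{1/2}.
\]
The last factor has expectation at most $Kn(i+1)^{p_d+1}+K\sqrt{mn\Lambda}$. Summing with geometric weights again, we get
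\[
\ip{As}{f}=O_p(\sqrt{m/n})\,O_p(n+\sqrt{n\nu})=O_p\big(\sqrt{m(n+\nu)}\big).
\]

\textit{Part (iii).}
By \eqref{free}, $|\phi^T\eta_P|\le Kn\|\bar RZ_{\eta'}\|_2\|P\|_2$. Maximize over $\|P\|_2=1$ and use \eqref{var}. This gives
\[
\operatorname{Var}(\phi^T\eta^*\mid e)\ge\frac cn\sum_{j=1}^{m-k}(\phi^T\eta_{z^j})^2 .
\]
Apply this to each coordinate of the map $\eta\mapsto Z_\eta Sx$, which depends only on $e$, and add. Given $e$, the vector $Z^*Sx$ is Gaussian, and its covariance has trace at least
\[
\frac cn\sum_{j=1}^{m-k}\|z^j\chi Sx\|^2\ge\frac{c\,(m-k)}{n\|1/\chi\|_1^2}\|Sz^mx\|^2 .
\]
We have $S(1)\ne0$ and $D^oz^mx=O_p(\sqrt n)$. Lemma~\ref{ldrift}(i),(ii) therefore give $\|Sz^mx\|^2\asymp_pn\Lambda$. By \eqref{ball}, applied conditionally on $e$, $\sqrt\nu/\|Z^*Sx\|=O_p(1)$. By \eqref{approx}, $s-Z^*Sx=o_p(\sqrt\nu)$. Together with (i), this proves $\|s\|\asymp_p\sqrt\nu$.

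If the drift is simple, Lemmas~\ref{ldrift}(iii) and~\ref{lex}(i) give
\[
\|(z^j-1)Sx\|\le K\|(1+z+\dots+z^{j-1})e\|\le K\sqrt{mn}\qquad (j\le m+K).
\]
So \eqref{master} gives $s=\wh Z(1)Sx+O_p(m)$. With $f_j=1$, it also gives $\wh Z(1)=O_p(\sqrt{m/n})$. Finally, $Sx=S(1)x+O_p(\sqrt n)$ by Lemma~\ref{ldrift}(iii). \qed

\subsection*{B.5\quad Proof of Lemma \ref{lgn}}

The filters $a_\beta$ and $g_\beta$ depend smoothly on $\beta$ in $\|\cdot\|_1$ near $\beta^o$. Differentiating \eqref{pe} gives
\begin{equation}\label{jac}
-J(\theta)h=(h_Da_\beta+Da'_\beta[h])w+g_\beta h_Dx+g'_\beta[h]\big(e+(D-D^o)x\big).
\end{equation}
Since $e=D^ox$, this signal has the form required in Lemma~\ref{lex}(iii).

(i) The first claim follows from Lemma~\ref{lex}(ii). At $\theta^o$,
\[
-J^oh=D^oa'_{\beta^o}[h]w+(h_D+D^og'_{\beta^o}[h])x .
\]
Suppose that both filters vanish when $D^o$ is replaced by $D_\infty$. The first forces $h_F=h_B=0$ by \eqref{coprime}. The second then equals $h_D-D_\infty h_C/C^o$, so $h=0$. Lemma~\ref{lex} therefore gives $\|J^oh\|\ge c\sqrt n\|h\|$. Since also $\|J^oh+h_Dx\|\le K\sqrt n\|h_\beta\|$, the two norms are equivalent.

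(ii) Compare \eqref{jac} at $\wt\theta$ and at $\theta^o$ term by term, using $\|\wt h\|\le K\tau/\sqrt n$ and $\|\wt h_Dx\|\le\tau$. This gives
\begin{equation}\label{close}
\|(\wt J-J^o)h\|\le K\tau|h|_n/\sqrt n .
\end{equation}
In particular, (i) also holds for $\wt J$. Define $\omega=\varepsilon(\wt\theta)+\wt J\wt h-e$. By \eqref{pe} and \eqref{jac},
\[
\omega=\big\{\wt D(a_{\wt\beta}-a'_{\wt\beta}[\wt h])-\wt h_Da_{\wt\beta}\big\}w+(g_{\wt\beta}-1-g'_{\wt\beta}[\wt h])e-g'_{\wt\beta}[\wt h]\wt h_Dx .
\]
Taylor's formula gives \eqref{omega}.

By \eqref{gn}, $h^+=\theta^+-\theta^o$ is the LS coefficient of $e+\omega$ on $\wt J$. Hence $|h^+|_n=O_p(\sqrt m+\|\omega\|)$. For every $h$, the normal equations yield
\[
\ip{J^oh}{J^oh^+-e-\omega}=\ip{J^oh}{(J^o-\wt J)h^+}+\ip{(J^o-\wt J)h}{\wt Jh^+-e-\omega}.
\]
Use \eqref{close}, together with Lemma~\ref{lex}(iii) for the term containing $e$. The right side is then
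\[
O_p\big(\tau(\sqrt m+\|\omega\|)/\sqrt n\big)\|J^oh\|
\]
uniformly in $h$. This proves (ii).

(iii) Let $\wh\theta^{\rm pem}=(\beta,D)=\theta^o+h$, and put
\[
f=\varepsilon(\wh\theta^{\rm pem})-e=Da_\beta w+(Dg_\beta-D^o)x.
\]
Minimality gives $\|f\|^2\le2|\ip ef|$, so $f=O_p(\sqrt m)$ by Lemma~\ref{lex}(iii). By Lemma~\ref{lex}(i),(ii),
\[
\|Da_\beta\|_2=O_p(\sqrt{m/n}),\qquad \|Dg_\beta-D^o\|_2=O_p(\sqrt{m/n}).
\]
By compactness, $\|Da_\beta\|_2\ge c\|h_FB^o-h_BF^o\|_2$. So $h_F$ and $h_B$ are $O_p(\sqrt{m/n})$ by \eqref{coprime}. Then $\|g_\beta-C^o/C\|_1=O_p(\sqrt{m/n})$, and the second bound gives $\|h_DC^o-h_CD^o\|_2=O_p(\sqrt{m/n})$. Hence $h=O_p(\sqrt{m/n})$.

It follows that $g_\beta h_Dx=f-Da_\beta w-(g_\beta-1)e=O_p(\sqrt m)$. Since $\|g_\beta-1\|_1=o_p(1)$, we get $|h|_n=O_p(\sqrt m)$.

With probability tending to one, the minimizer is interior and is therefore a fixed point of \eqref{gn}. Part (ii) with $\tau=O_p(\sqrt m)$ gives the stated expansion. \qed

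\end{document}
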